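# Follower Identification in Stackelberg Routing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Follower agnostic algorithms let a planner design road tolls from edge flows alone, without being told the sensitive origin-destination demand. We determine how much of that demand the same observations reveal. On every directed network with $n$ nodes, $2n$ toll vectors fixed in advance recover the demand in closed form, given only an upper bound on the latencies. The sole ambiguity is whether a trip is split at a node it cannot avoid, which no toll can detect. This number of probes is optimal within a factor of ten on every 2-connected planar two-way network. In contrast, probes confined to a region where the response is smooth reveal at most one linear measurement per edge. Finally, we show that with known latencies a deterministic leader needs $\Theta(n)$ probes in the worst case to find a *global* Stackelberg equilibrium. Thus, in the worst case, optimizing against the followers is as expensive as identifying them.

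## 1 INTRODUCTION

Toll design is a standard example of a Stackelberg game. A planner (the *leader*) posts tolls $x$ on the edges of a network, and travelers (the *followers*) settle into equilibrium edge flows $w_D(x)$. These flows depend on the origin-destination (o-d) demand $D$. Maheshwari, Cheng, Sastry, Ratliff and Mazumdar [MCS+23] study the *hyper-objective*

$$
\min_{x}\ \tilde f_D(x):=\big\langle w_D(x),\ell(w_D(x))\big\rangle+\lambda\|x\|^2, \tag{1}
$$

where $\ell$ is the vector of latency functions and $\lambda>0$. They point out that $D$ is sensitive, and propose a *follower agnostic* algorithm that only posts tolls and observes flows. Under smoothness assumptions, it approaches a stationary point of (1).

Such a leader is never given the demand. However, it runs experiments whose outcomes depend on the demand, which raises the following question:

> *How much of the o-d demand can a leader learn by probing the followers, and how many probes does this take?*

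We show that it can learn essentially everything. Cut every trip at the nodes through which all of its routes pass, and call the result the *reduced demand*. On a 2-connected two-way network this is the demand itself. We construct $2n$ toll vectors whose responses give the reduced demand exactly, and show that nothing more about $D$ can be learned (Theorem 1). Each pair of probes isolates one origin and reveals its trips to all destinations at once.

We then show that the number of nonnegative probes required is an invariant of the graph. When all reduced demands are positive, neither adaptivity nor knowledge of the latencies lowers it (Theorem 2). We determine it within a constant factor for all planar two-way networks, and within $O(\log^2 n)$ for two-way networks whose connectivity is comparable to their maximum degree. We also show that a leader who stays in a smooth region learns little (Proposition 2).

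Finally, we return to (1). With known latencies, $2n$ probes suffice to find an exact global minimizer. We prove that a deterministic leader needs $\Omega(n)$ probes, even with affine latencies and inverse polynomial accuracy (Theorem 3).

### 1.1 Related works

**Learning tolls from queries.** Bhaskar et al. [BLSS14] introduced toll queries for games with known demand and unknown latencies; see also [BBS15, RUW16]. Our unknown is the demand. Zeroth-order methods, including [MCS+23] and the later works [MEKT26, JB26], seek approximate stationarity with a number of queries polynomial in the inverse accuracy. We obtain global optimality with a number of probes independent of the accuracy, although only for routing games. For $\lambda=0$ and certain latency families, optimal tolls do not depend on the demand at all [CKS18]. Theorem 3 shows that the regularizer in (1) destroys this property.

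**Traffic matrix estimation.** Vardi [Var96] infers o-d intensities from random fluctuations of link counts. The closest works to ours are [NCTD04, SNC+07], which change link weights in an IP network to raise the rank of the linear system for the demand. The idea of rerouting for identification, and the count of equations against unknowns, are theirs. They select the weights by search heuristics. To our knowledge, no general bound of order $n$ on the number of weight settings was known; a rank argument gives only one setting per unknown, that is, $O(n^2)$. Dong et al. [DKBS15] study differential privacy of o-d demand under noisy learning dynamics, without a probing leader.

**Graph tools.** Our probes use the low-high orders of Georgiadis and Tarjan [GT16], which extend the directed $st$-numberings of Plehn and of Cheriyan and Reif. The related independent spanning trees were used in [MHL+13] for the converse problem of inferring link metrics from path measurements.

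## 2 PROBLEM FORMULATION

Let $G=(V,E)$ be a weakly connected directed graph with $n\ge2$ nodes and $m$ edges. Parallel edges are allowed and loops are not. A network is *two-way* if it consists of both orientations of every edge of a simple undirected graph.

Let $Z$ be the set of pairs $(s,t)$ with $t\ne s$ reachable from $s$. A *route* is a simple path, and $P_z\subset\mathbb R^E$ is the convex hull of the incidence vectors of the routes of $z\in Z$. For a demand $D\in\mathbb R_+^Z$, the feasible edge flows form the polytope

$$W(D)=\sum_{z\in Z}D_zP_z .$$

**Assumption 1.**

1. Each latency $\ell_e:\mathbb R_+\to\mathbb R_+$ is continuous and strictly increasing.
2. The leader knows $G$ and a number $L$ such that $\ell_e(w_e)<L$ for all $e\in E$ and $w\in W(D)$.

For tolls $x\in\mathbb R^E$, the Wardrop equilibrium $w_D(x)$ is the unique $w\in W(D)$ that minimizes $\langle \ell(w)+x,\cdot\rangle$ over $W(D)$. Equivalently, all travelers use shortest routes for the costs $\ell(w)+x$. The map $w_D$ is continuous, so (1) has a minimizer. A toll is *$\varepsilon$-optimal* if its value in (1) is within $\varepsilon$ of the minimum. A *probe* posts $x$ and observes $w_D(x)$. We count probes, not the leader's offline computation.

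A node $v\notin\{s,t\}$ *dominates* $(s,t)$ if it lies on every $s$–$t$ route. A pair is *prime* if no node dominates it. Let $Z^*$ be the set of prime pairs and $N=|Z^*|$.

If $v$ dominates $(s,t)$, then any $s$–$v$ route and any $v$–$t$ route meet only at $v$, since another common node would give a way around $v$. Hence $P_{st}=P_{sv}+P_{vt}$, and the other dominators of $(s,t)$ are those of $(s,v)$ and $(v,t)$. By induction, the dominators cut each pair into a unique sequence of prime *legs*. The *reduced demand* is

$$\bar D_p=\sum_{z:\ p\text{ is a leg of }z}D_z,\qquad p\in Z^* .$$

We regard it as a demand supported on $Z^*$. It satisfies

$$W(D)=W(\bar D),\qquad\text{and hence}\qquad w_D\equiv w_{\bar D}. \tag{2}$$

## 3 MOTIVATING EXAMPLE: ONE LONG TRIP OR TWO SHORT ONES

On the path $s\to v\to t$, one unit of demand from $s$ to $t$ looks exactly like one unit from $s$ to $v$ together with one from $v$ to $t$. Now add a bypass $s\to v'\to t$. A large toll on $(s,v)$ diverts the long trip and leaves the short ones in place, so the two demands can be told apart.

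A real network has quadratically many such ambiguities. The Sioux Falls network used in [MCS+23] is two-way and 2-connected, with $n=24$ and $m=76$, so all $N=552$ pairs are prime. Our results show that $48$ probes recover all $552$ demands, and that at least $10$ are needed when these demands are positive. Probes within one smooth region then leave at least $476$ dimensions undetermined.

**Remark 1.** Identification can require large tolls. Take the two-way $n$-cycle with latencies in $[L/2,L)$ and nonnegative tolls below $(n-6)L/4$. Trips of one or two hops always go the short way, so the ambiguity above persists. Our tolls are at most a polynomial multiple of $L$.

## 4 ALGORITHM AND ANALYSIS

We first describe the algorithm and prove that it recovers the reduced demand. We then give lower bounds for identification and for optimization.

### 4.1 Algorithmic structure

For each origin $s$, the algorithm assigns heights to the other nodes. One probe makes all trips from $s$ travel upwards, and a second makes them travel downwards. All other trips keep their routes, so they cancel in the difference of the two responses.

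**Heights.** Fix $s$ and let $C_s=\{t:(s,t)\in Z^*\}$. The *cell* $V_t$ of $t\in C_s$ consists of $t$ and all $v$ such that $t$ dominates $(s,v)$. The cells partition the nodes other than $s$ that are reachable from $s$.

By Lemma A.1, there is a bijection $h:C_s\to\{1,\dots,|C_s|\}$, extended as a constant on each cell, with the following property:

> **(H)** Every $t\in C_s$ either has an edge from $s$, or has edges from nodes $u,u'$ with $h(u)<h(t)<h(u')$.

Let $E^\uparrow$ be the set of edges $(u,v)$ with both ends in cells and $h(u)<h(v)$.

**Probes.** Define nonnegative integer weights

$$
a^\pm_e=\begin{cases}
2n^2\pm h(v), & e=(s,v),\\
|h(u)-h(v)|, & e=(u,v)\text{ with both ends in cells},\\
0,&\text{otherwise.}
\end{cases}\tag{3}
$$

Let $B=4mn^2$, and let $r\in\{1,\dots,B\}^E$ be the tie-breaking vector of Lemma 1 below. The two probes are

$$x^\pm=nL\,(nB\,a^\pm+r). \tag{4}$$

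They differ only on the edges leaving $s$.

**Demand estimator.** Given observed flows $w^\pm$, set $g=w^+-w^-$. For $t\in C_s$, define

$$
\hat D_{st}=\sum_{e\text{ from }s\text{ to }t}w^+_e+\sum_{e\in E^\uparrow\text{ entering }V_t}g_e-\sum_{e\in E^\uparrow\text{ leaving }V_t}g_e . \tag{5}
$$

> **Algorithm 1: Follower identification**
>
> **Input:** $G$ and $L$. For each node $s$ with $C_s\neq\emptyset$:
>
> 1. Compute $h$ and the tolls $x^\pm$ in (4).
> 2. Post $x^+$ and observe $w^+$. Post $x^-$ and observe $w^-$.
> 3. Output $\hat D_{st}$ from (5) for every $t\in C_s$.

### 4.2 Recovery of the demand

**Theorem 1.** *Let Assumption 1 hold. Algorithm 1 posts at most $2n$ positive toll vectors $x_j$, which depend only on $G$ and $L$ and have entries $O(mn^6L)$. If the observed flows are $\hat w_j$, then*

$$\|\hat D-\bar D\|_1\le 2\sum_j\|\hat w_j-w_D(x_j)\|_1 .$$

*In particular, exact responses give $\hat D=\bar D$. Moreover, $w_D\equiv w_{D'}$ if and only if $\bar D=\bar D'$.*

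Thus the reduced demand is precisely the information about $D$ that tolls can extract. The error bound also covers followers who adapt for only finitely many steps, as in [MCS+23].

**Corollary 1.** *If the leader also knows $\ell$, then $2n$ probes suffice to find a global minimizer of (1).*

*Suppose further that the latencies are locally Lipschitz with slopes bounded away from zero. Suppose that $K$ adaptation steps from any state bring the flows within $C\rho^K$ of equilibrium in the $1$-norm, where $\rho<1$. Then $K=O(\log(1/\varepsilon))$ steps per probe suffice to find an $\varepsilon$-optimal toll. The implied constant depends on the instance but not on $\varepsilon$.*

*Proof.* With exact responses, minimize $\tilde f_{\hat D}=\tilde f_D$ offline. Otherwise, minimize $\tilde f_{D'}$, where $D'$ is the positive part of $\hat D$. We have $\|D'-\bar D\|_1\le4nC\rho^K$. A minimizer satisfies $\lambda\|x\|^2\le\tilde f(0)$, so the minimizers of both functions lie in a ball independent of $K$. On this ball, the functions differ by $O(\rho^{K/2})$ by Lemma A.4. ∎

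**Remark 2.** The followers in the experiment of [MCS+23] run projected gradient descent on route flows with step size $\gamma$. For them, $K=1$ is exact once $L\ge2\|D\|_\infty/\gamma$. Indeed, by Lemma 1 the best route of each pair $z$ wins by at least $L$. After the gradient step, its coordinate exceeds all others by at least $\gamma L-D_z\ge D_z$, so the projection puts all the demand on it.

**Proof of Theorem 1.** By (2), we may assume $D=\bar D$. Fix $s$, and first suppose that the responses are exact. By Lemma 1, each pair uses a single route in each probe. Write

$$w^\pm=y^\pm+f^\pm,$$

where $f^\pm$ is the flow of the trips with origin $s$, and $y^\pm$ is the flow of all other trips.

The two probes share the tie-breaking vector $r$. Hence Lemma 2(i) gives $y^+=y^-$, and these flows vanish on the edges leaving $s$. Therefore $w^+=f^+$ on those edges, and $g=f^+-f^-$ everywhere.

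By Lemma 2(ii), $f^-$ vanishes on $E^\uparrow$, so $g=f^+$ on $E^\uparrow$. Moreover, $f^+$ moves between cells only along $E^\uparrow$. It never enters $s$, and every edge from $s$ into $V_t$ ends at $t$. Thus (5) is the net inflow of $f^+$ into $V_t$. Since $t$ is the only node of $C_s$ in $V_t$, this inflow equals $\bar D_{st}$.

For the error bound, note that (5) is linear in the observations. For fixed $s$, each observed coordinate occurs in at most two of these formulas, with coefficient $\pm1$.

Finally, if $w_D\equiv w_{D'}$, running the algorithm with an $L$ valid for both demands gives $\bar D=\bar D'$. The converse is (2). ∎

The two lemmas used above are as follows. Their proofs are in Appendix B.

**Lemma 1.** *For any $a^+,a^-\in\mathbb Z_+^E$, there is $r\in\{1,\dots,B\}^E$ with the following property. For each sign and each $z\in Z$, exactly one of the $a^\pm$-shortest routes of $z$ has least $r$-weight. Under the tolls (4), this route is cheaper than every other route of $z$ by at least $L$, at every flow in $W(D)$.*

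**Lemma 2.** *The weights (3) satisfy the following.*

*(i) A prime pair with origin other than $s$ has the same shortest routes under $a^+$ and $a^-$. None of them uses an edge leaving $s$.*

*(ii) For $t\in C_s$, the height is nondecreasing along every $a^+$-shortest $s$–$t$ route, and nonincreasing along every $a^-$-shortest one.*

### 4.3 Optimality of the number of probes

Suppose that $b\in\mathbb R^E$ gives every prime pair a unique shortest route. Its *routing matrix* $A(b)\in\{0,1\}^{m\times N}$ has these routes as columns. Define

$$Q(G)=\min\Big\{q:\ \bigcap_{j=1}^q\ker A(b_j)=\{0\}\ \text{for some positive }b_1,\dots,b_q\Big\}.$$

A set of probes *leaves $D$ ambiguous* if there are reduced demands different from $\bar D$, and arbitrarily close to it, that give the same responses under the same latencies.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) There are $Q(G)$ positive probes, depending only on $G$ and $L$, that recover $\bar D$ in every instance. Moreover,*

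$$Q(G)\le 2n\qquad\text{and}\qquad Q(G)\,(m-n+1)\ge N-n+1 .$$

*(b) Suppose that all entries of $\bar D$ are positive. Then any $q<Q(G)$ nonnegative probes leave $D$ ambiguous. So do any $q$ probes of arbitrary sign with $q(m-n+1)<N-n+1$.*

Part (b) holds even if the probes are chosen with knowledge of $\ell$ and $D$. It therefore applies to adaptive and randomized leaders. On the two-way $n$-cycle it gives a lower bound of $n-2$, so the worst case over $n$-node networks lies between $n-2$ and $2n$.

**Corollary 2.** *Let $G$ be a planar two-way network whose largest block (biconnected component) has $\beta$ nodes. Then $\beta/5\le Q(G)\le2\beta$.*

*Proof.* The prime pairs are those lying in a common block, and their routes stay in that block. Hence routing matrices are block diagonal, and $Q(G)$ is the maximum of $Q$ over the blocks. This gives the upper bound. A planar block with $\beta\ge3$ nodes has $N=\beta(\beta-1)$ and $m\le6\beta-12$. It therefore has $Q\ge(\beta-1)^2/(5\beta-11)\ge\beta/5$. If $\beta=2$, then $Q(G)=1$. ∎

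In highly connected networks, many origins can be treated at once.

**Proposition 1.** *Let $G$ be a $\kappa$-connected two-way network, with $\kappa\ge2$. Then $Q(G)=O(n\log^2 n/\kappa)$. If its maximum degree is $O(\kappa)$, then also $Q(G)=\Omega(n/\kappa)$.*

The proof is in Appendix B. The next result shows that, when $N>m$, the leader must probe across the kinks of the response map to identify the demand.

**Proposition 2.** *Let the latencies be $C^1$, and let all entries of $\bar D$ be positive. Suppose that $w_D$ is $C^1$ on a connected open set $X$. Then there is a subspace $\mathcal K\subset\mathbb R^{Z^*}$, of dimension at least $N-m$, with the following property. For any finite set of probes in $X$, the demands $D$ and $\bar D+\Delta$ give the same responses for all sufficiently small $\Delta\in\mathcal K$.*

**Proof of Theorem 2.** Let $b_1,\dots,b_{Q(G)}$ attain the minimum. Scale each $b_j$ so that the shortest route of every prime pair wins by at least $nL$, and post it as a toll. The responses are $A(b_j)\bar D$, and they determine $\bar D$. The tolls $x_j$ of Algorithm 1 have this form, and (5) is a linear left inverse of $\bar D\mapsto(A(x_j)\bar D)_j$. Hence $Q(G)\le2n$.

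Let $\partial$ be the node-edge incidence matrix, which has rank $n-1$. The column of $\partial A(b)$ indexed by $(s,t)$ is $\mathbf 1_t-\mathbf 1_s$, whatever $b$ is. So the kernel of $\partial A(b)$ is a fixed space of dimension at least $N-n+1$. Every routing matrix maps this space into $\ker\partial$, which has dimension $m-n+1$. Consequently,

$$\dim\bigcap_{j=1}^q\ker A(b_j)\ge N-n+1-q(m-n+1). \tag{6}$$

This completes (a).

For (b), apply Lemma 3 to each probe, using the face of $W(D)$ that contains its response in its relative interior. This gives $q$ routing matrices. Their common kernel is nonzero, by the definition of $Q(G)$ in the first case and by (6) in the second. Small perturbations of $\bar D$ in this kernel change none of the responses. ∎

**Proof of Proposition 2.** By Lemma 4, all responses on $X$ lie in the relative interior of one face. Take $\mathcal K=\ker A(b)$, where $A(b)$ is the matrix that Lemma 3 gives for this face. ∎

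**Lemma 3.** *Let all entries of $\bar D$ be positive, and let $F$ be a nonempty face of $W(D)$. There is a routing matrix $A(b)$ such that, whenever $w_D(x)\in\operatorname{relint}F$,*

$$w_{\bar D+\Delta}(x)=w_D(x)\quad\text{for all sufficiently small }\Delta\in\ker A(b).$$

*If some such $x$ is nonnegative, then $b$ can be chosen positive.*

**Lemma 4.** *Under the hypotheses of Proposition 2, $w_D(X)$ lies in the relative interior of a single face of $W(D)$.*

### 4.4 Probes needed for a global Stackelberg equilibrium

A leader who only wants to solve (1) might hope to use far fewer probes. For affine latencies and $\lambda=0$, none are needed: the toll $x=-\ell(0)/2$ makes each edge cost half its marginal social cost, and so is optimal for every demand (cf. [CKS18]). The situation changes for every $\lambda>0$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $\lambda>0$ and $k\ge1$, there is an acyclic network with $3k+2$ nodes, $8k$ edges and affine latencies, together with a bounded family of demands. Any deterministic leader that knows these data, and outputs a $3\lambda c_0k^{-4}$-optimal toll for every demand in the family, makes at least $k/8$ probes in the worst case.*

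Together with Corollary 1, this shows that the deterministic probe complexity of solving (1) globally is $\Theta(n)$. The construction has $4^k$ nearly tied candidate optima, and every nonzero perturbation of $k^2$ unknown demands breaks the tie.

**Proof of Theorem 3.** It suffices to treat $\lambda=1/3$. Indeed, replacing $\ell_e(w)$ by $\ell_e(w/(3\lambda))$, the demand by $3\lambda D$, and the weight $1/3$ by $\lambda$ multiplies the hyper-objective by $3\lambda$.

*The network.* The nodes are $o$, $o'$, and $s_i,u_i,t_i$ for $1\le i\le k$. A *switch* is a pair of parallel edges with latencies $w$ and $w+16$. For each $i$, there is a switch from $u_i$ to $o$, a switch from $o$ to $t_i$, and four further edges:

| Edge | $(s_i,u_i)$ | $(s_i,o')$ | $(u_i,o')$ | $(o',t_i)$ |
|---|---|---|---|---|
| Latency | $w$ | $w+25$ | $w+27$ | $w$ |

*The demands.* Let $\varepsilon=c_0k^{-4}$. For $\Delta\in[-\varepsilon,\varepsilon]^{k\times k}$, the demand $D^\Delta$ has the following nonzero entries:

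| Pair | $(u_i,o)$ and $(o,t_j)$ | $(s_i,t_j)$ | $(u_i,t_j)$ |
|---|---|---|---|
| Demand | $12-391k\varepsilon$ | $52\varepsilon$ | $92\varepsilon+\Delta_{ij}$ |

A *state* $\omega=(\sigma,\tau)\in\{0,1\}^k\times\{0,1\}^k$ declares the switch at $u_i$ *on* if $\sigma_i=1$, and the switch at $t_j$ *on* if $\tau_j=1$. The toll $x^\omega$ equals $(3,-3)$ on each switch that is on, and zero elsewhere. Set

$$\psi_\Delta(\omega)=\sum_{i,j}\Delta_{ij}\,(48-4\sigma_i-4\tau_j-13\sigma_i\tau_j).$$

*The adversary.* Run the leader on the demand with $\Delta=0$, and suppose that it outputs $x$ after $q<k/8$ probes. For each probe, fix the proportions in which every pair splits among its routes at equilibrium. Require that routing $D^\Delta$ in these proportions gives the same edge flows. This imposes $8kq<k^2$ homogeneous linear equations on $\Delta$, so there is a solution with $\max_{ij}|\Delta_{ij}|=\varepsilon$.

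Equal edge flows give equal costs, so these routings are equilibria for both $D^{\Delta}$ and $D^{-\Delta}$. The leader therefore makes the same probes and outputs $x$ on both.

Apply Lemma 5 to $\Delta$ and to $-\Delta$. Distinct tolls $x^\omega$ are at distance at least $3\sqrt2>2$, so both applications give the same state $\omega$. Hence $\psi_\Delta(\omega)$ is within $2\varepsilon$ of both $\min\psi_\Delta$ and $\max\psi_\Delta$, and

$$\max\psi_\Delta-\min\psi_\Delta\le4\varepsilon .$$

The mixed second difference of $\psi_\Delta$ in $(\sigma_i,\tau_j)$ is $-13\Delta_{ij}$. Thus $13|\Delta_{ij}|\le8\varepsilon$ for all $i,j$, which is a contradiction. ∎

**Lemma 5.** *If $c_0$ is small enough, every $\varepsilon$-optimal toll for $D^\Delta$ is within Euclidean distance $1$ of some $x^\omega$ with $\psi_\Delta(\omega)\le\min\psi_\Delta+2\varepsilon$.*

The proof, in Appendix B, expands the hyper-objective around a demand for which all $4^k$ states are exactly optimal.

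## 5 CONCLUSIONS

The observations available to a follower agnostic leader determine the whole reduced demand. A linear number of probes suffices to extract it, and in the worst case a linear number is needed either to identify the demand or to optimize globally.

The upper bounds use inelastic demand and large tolls on all edges. Three questions remain open: what can be learned under a given cap on the tolls, where the worst case of $Q(G)$ lies between $n-2$ and $2n$, and whether Theorem 3 extends to randomized leaders with bounded error.

## Appendix A Technical Results

**Lemma A.1 (Low-high orders [GT16]).** *Consider a directed graph in which every node is reachable from $s$. Let $d(v)$ be the parent of $v$ in its dominator tree. This tree has a preorder such that, for every $v\ne s$, either $(d(v),v)$ is an edge, or there are edges $(u,v)$ and $(u',v)$ with $u<v<u'$ and $u'$ not a descendant of $v$.*

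To obtain (H), apply this to the part of $G$ reachable from $s$. The children of $s$ form $C_s$, and their subtrees are the cells, which are intervals of the preorder. Number the cells in this order. If $t\in C_s$ has no edge from $s$, then $u$ lies in an earlier cell and $u'$ in a later one.

**Lemma A.2 (Isolation [MVV87]).** *Give the elements of an $m$-element set independent uniform weights in $\{1,\dots,B\}$. Any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1-m/B$.*

**Lemma A.3 ([CGG+17]).** *Every $\kappa$-connected undirected graph on $n$ nodes has $\Omega(\kappa/\log^2n)$ pairwise disjoint connected dominating sets. Such a set induces a connected subgraph and contains a neighbor of every node outside it.*

**Lemma A.4 (Sensitivity to the demand).** *Suppose that the latencies have slopes at least $\mu>0$, and that routes have at most $\nu$ edges. Let $w=w_D(x)$, $w'=w_{D'}(x)$, $c=\ell(w)+x$ and $c'=\ell(w')+x$. Then*

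$$\mu\|w-w'\|^2\le\nu\|D-D'\|_1\,(\|c\|_\infty+\|c'\|_\infty).$$

*Proof.* Write $w'=\sum_zD'_zp_z$ with $p_z\in P_z$, and let $u=\sum_zD_zp_z\in W(D)$. The equilibrium condition for $w$ gives

$$\langle c,w-w'\rangle\le\langle c,u-w'\rangle\le\nu\|D-D'\|_1\|c\|_\infty .$$

Add the symmetric inequality, and use $\langle c-c',w-w'\rangle\ge\mu\|w-w'\|^2$. ∎

## Appendix B Proofs of Results in the Main Paper

**Proof of Lemma 1.** There are fewer than $2n^2$ families of shortest routes, one for each sign and pair. By Lemma A.2, a random $r$ isolates a route in all of them with probability at least $1/2$.

Every route has $r$-weight less than $nB$. Hence the isolated route is the unique shortest route for the integer weights $nBa^\pm+r$. Its toll is therefore lower than that of any other route by at least $nL$. The latency of every route lies in $[0,(n-1)L]$, which leaves a margin of at least $L$. ∎

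**Proof of Lemma 2.** (i) The pair is prime, so it has a route on which $s$ is not an interior node. This route uses no edge leaving $s$, and has weight less than $n^2$. Every edge leaving $s$ has weight at least $2n^2-n\ge n^2$. So shortest routes avoid these edges, and $a^+=a^-$ on all other edges.

(ii) A route $s,v_1,\dots,v_j=t$ has weight

$$2n^2\pm h(v_1)+\sum_{i<j}|h(v_{i+1})-h(v_i)|\ \ge\ 2n^2\pm h(t).$$

Equality holds exactly when the heights are nondecreasing (for $+$) or nonincreasing (for $-$). It remains to show that such routes exist.

First, every $v\in V_t$ is reachable from $t$ inside $V_t$. To see this, take an $s$–$v$ route and consider its part after $t$. A node of this part outside $V_t$ would be reachable from $s$ without visiting $t$. The same would then hold for $v$, which is impossible.

Now use induction on $h(t)$. If $t$ has an edge from $s$, that edge is a nondecreasing route. Otherwise, (H) gives an edge $(u,t)$ with $u\in V_{t'}$ and $h(t')<h(t)$. Follow a nondecreasing route to $t'$, continue inside $V_{t'}$ to $u$, and then go to $t$. Deleting any cycles leaves a nondecreasing route. Downward induction, using $u'$ in (H), gives the nonincreasing routes. ∎

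**Proof of Lemma 3.** Assume $D=\bar D$. Choose a vertex $v$ of $F$, and a vector $b$ such that $v$ is the unique minimizer of $\langle b,\cdot\rangle$ on $W(D)$. Since every prime pair has positive demand, each has a unique $b$-shortest route, and $v=A(b)D$.

Let $w=w_D(x)\in\operatorname{relint}F$ and $c=\ell(w)+x$. Write $w=(1-\theta)u+\theta v$ with $u\in F$ and $0<\theta<1$. Since $w$ minimizes $\langle c,\cdot\rangle$ on $W(D)$, so do $u$ and $v$. Hence the columns of $A(b)$ are $c$-shortest routes, and $u$ is the flow of a routing of $D$ on $c$-shortest routes.

Let $\Delta\in\ker A(b)$ satisfy $|\Delta_p|\le\theta D_p$ for all $p$. Route $(1-\theta)D$ in the proportions used for $u$, and route $\theta D+\Delta$ along the columns of $A(b)$. This routes $D+\Delta$ on $c$-shortest routes and has edge flow $w$. Therefore $w_{D+\Delta}(x)=w$.

Now suppose that $x\ge0$. The ends of any edge $e$ form a prime pair, whose travelers use a route of cost at most $c_e$. That route carries flow, so it has positive latency. Hence $c>0$. For large $M$, the vector $b+Mc$ is positive and has the same routing matrix as $b$. ∎

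**Proof of Lemma 4.** For $x\in X$, let $F(x)$ be the face containing $w=w_D(x)$ in its relative interior, and let $T(x)$ be its direction space. Let $J(x)$ be the derivative of $w_D$, and set

$$\Pi(x)=-J(x)\operatorname{diag}(\ell'(w)).$$

Consider a linear inequality that is valid for $W(D)$ and tight at $w$. Its slack at $w_D(\cdot)$ has a minimum at $x$, and hence zero derivative there. It follows that the range of $J(x)$ lies in $T(x)$.

Next, let $u\in T(x)$ and $c=\ell(w)+x$. For small $|\theta|$, the point $w+\theta u$ lies in $F(x)$ and minimizes $\langle c,\cdot\rangle$ on $W(D)$. Thus

$$w_D\big(c-\ell(w+\theta u)\big)=w+\theta u .$$

Differentiating at $\theta=0$ gives $\Pi(x)u=u$. So $\Pi(x)$ is a projection onto $T(x)$.

Since $\Pi$ is continuous, the set on which $T(x)$ equals a given subspace is closed in $X$. There are finitely many possible subspaces and $X$ is connected, so $T(x)$ is a constant space $T$.

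Fix $x_0\in X$. The range of $J$ lies in $T$ throughout $X$, so

$$w_D(X)\subset(w_D(x_0)+T)\cap W(D)=F(x_0).$$

Each $F(x)$ is therefore a face of $F(x_0)$ of the same dimension, and equals it. ∎

**Proof of Lemma 5.** Let $D^\flat$ have demand $12$ on each pair $(u_i,o)$ and $(o,t_j)$, and zero elsewhere. Write $w_\flat,\tilde f_\flat$ and $w_\Delta,\tilde f_\Delta$ for the responses and hyper-objectives of $D^\flat$ and $D^\Delta$. Note that

$$\|D^\Delta-D^\flat\|_1\le\delta:=1000k^2\varepsilon .$$

*Step 1: the reference demand.* Under $D^\flat$, the switches do not interact. Consider one with tolls $(x_1,x_2)$, and let $\xi=x_1-x_2$. Its second edge carries the flow $p=(\xi-4)/2$, clipped to $[0,12]$, and its total latency is $144-8p+2p^2$.

If $\xi\notin[4,28]$, the switch contributes at least $144+(x_1^2+x_2^2)/3$ to $\tilde f_\flat$. Otherwise it contributes

$$144+\tfrac23(\xi-6)^2+\tfrac16(x_1+x_2)^2\ \ge\ 144+\tfrac13\|(x_1,x_2)-(3,-3)\|^2 .$$

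Summing over the switches and the unused edges gives

$$\tilde f_\flat(x)\ge288k+\tfrac13\min_\omega\|x-x^\omega\|^2,\qquad \tilde f_\flat(x^\omega)=288k. \tag{7}$$

*Step 2: expansion near a state.* At $(x^\omega,D^\flat)$, a switch that is off has flows $(12,0)$ and costs $(12,16)$. A switch that is on has flows $(11,1)$ and costs $(14,14)$. Traveling from $u_i$ to $t_j$ through $o$ thus costs $24+2(\sigma_i+\tau_j)$. Consequently:

- a trip $(u_i,t_j)$ goes through $o$ unless $\sigma_i=\tau_j=1$, in which case it goes through $o'$;
- a trip $(s_i,t_j)$ goes through $o$ if $\sigma_i=\tau_j=0$, and otherwise takes $s_i\to o'\to t_j$.

All these comparisons have margin at least $1$. Let $M_\omega$ be the linear map that routes demand in this way. It uses the first edge of each switch that is off, and splits equally at each switch that is on.

There is an absolute constant $r_0\in(0,1]$ such that, if $\|x-x^\omega\|\le r_0$ and $\delta\le r_0$, then

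$$w_\Delta(x)=w_\flat(x)+d,\qquad d=M_\omega(D^\Delta-D^\flat),\qquad\|d\|\le3\delta .$$

Indeed, this flow is feasible, and it keeps the two costs equal on every switch that is on. It changes each route cost by $O(r_0)$, since routes have at most three edges. So the strict comparisons persist, and the flow is the equilibrium.

All slopes equal $1$, so

$$\tilde f_\Delta(x)-\tilde f_\flat(x)=\langle2w_\flat(x)+\ell(0),d\rangle+\|d\|^2. \tag{8}$$

At $x=x^\omega$, one unit of demand contributes the following to the inner product:

| Pair | Contribution |
|---|---|
| $(u_i,o)$ | $24-4\sigma_i$ |
| $(o,t_j)$ | $24-4\tau_j$ |
| $(u_i,t_j)$ | $48-4\sigma_i-4\tau_j-13\sigma_i\tau_j$ |
| $(s_i,t_j)$ | $48-23\sigma_i-23\tau_j+23\sigma_i\tau_j$ |

Since $13\cdot92=23\cdot52$ and $4\cdot391=4\cdot92+23\cdot52$, all terms that depend on $\omega$ but not on $\Delta$ cancel. The inner product at $x^\omega$ therefore equals $\Gamma+\psi_\Delta(\omega)$, where $\Gamma$ does not depend on $\omega$.

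The flow $w_\flat(x)$ is the Euclidean projection of $-\ell(0)-x$ onto $W(D^\flat)$, so it is $1$-Lipschitz in $x$. For $\zeta=\|x-x^\omega\|\le r_0$, equations (7) and (8) now give

$$
\begin{aligned}
\tilde f_\Delta(x)&\ge288k+\Gamma+\psi_\Delta(\omega)+\tfrac13\zeta^2-6\delta\zeta\ \ge\ 288k+\Gamma+\psi_\Delta(\omega)-27\delta^2,\\
\min\tilde f_\Delta&\le288k+\Gamma+\min\psi_\Delta+9\delta^2 .
\end{aligned}
$$

Hence an $\varepsilon$-optimal toll within $r_0$ of $x^\omega$ forces $\psi_\Delta(\omega)\le\min\psi_\Delta+\varepsilon+36\delta^2$. Moreover, $36\delta^2=36\cdot10^6c_0\varepsilon\le\varepsilon$ for small $c_0$.

*Step 3: localization.* Let $x$ be $\varepsilon$-optimal for $D^\Delta$. All edge flows are $O(1)$, so $\|x\|^2/3\le\tilde f_\Delta(0)+\varepsilon=O(k)$. Lemma A.4 gives $\|w_\Delta(x)-w_\flat(x)\|^2=O(\sqrt k\,\delta)$. Therefore

$$|\tilde f_\Delta(x)-\tilde f_\flat(x)|=O(k^{3/4}\delta^{1/2})=O(\sqrt{c_0}).$$

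The same estimate holds at the zero toll, so $\tilde f_\flat(x)\le288k+O(\sqrt{c_0})$. By (7), for small $c_0$ the toll $x$ is within $r_0$ of some $x^\omega$, and Step 2 applies. ∎

**Proof of Proposition 1.** All pairs are prime. If the maximum degree is $O(\kappa)$, then $m=O(\kappa n)$, and the lower bound follows from Theorem 2(a).

For the upper bound, take $p=\Omega(\kappa/\log^2n)$ disjoint connected dominating sets from Lemma A.3. We show that $Q(G)=O(n/p)$. For $p<6$, this follows from $Q(G)\le2n$.

Otherwise, let $j=\lfloor p/2\rfloor-1\ge2$, and form two disjoint families of $j+1$ sets. Every node lies outside all the sets of one family. So the nodes split into at most $n/j+2$ batches of size at most $j$, each disjoint from a family $S_0,\dots,S_j$. It suffices to recover the trips from one batch $s_1,s_2,\dots$ with four probes.

Choose neighbors $v_i\in S_i$ and $v_i'\in S_0$ of each $s_i$. For $u\in S_i$, let $d(u)$ be the distance from $v_i$ to $u$ inside $S_i$. Set $d=0$ on all other nodes, including those of $S_0$. Define $a^+$ and $a^-$ as follows:

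- an edge inside one of the sets $S_0,\dots,S_j$ has weight $1$;
- any other edge whose tail $u$ is outside the batch has weight $4n-d(u)$;
- an edge whose tail is in the batch has weight $40n$, except that $a^+(s_i,v_i)=a^-(s_i,v_i')=20n$.

Post the tolls (4), with $r$ from Lemma 1.

An origin outside the batch reaches every node through $S_0$ with weight at most $9n$. Its trips therefore use no edge whose tail is in the batch, and take the same routes in both probes.

Under $a^+$, the origin $s_i$ reaches the nodes of $S_i$ with weight less than $21n$, and all other nodes with weight $24n$. Its shortest routes thus start with $(s_i,v_i)$. A route that starts this way has weight at least $24n$ as soon as it leaves $S_i$. So a shortest route to $t\notin S_i$ leaves $S_i$ only on its last edge, and a shortest route to $t\in S_i$ never leaves $S_i$.

Under $a^-$, an origin in the batch reaches every node with weight less than $25n$, so its shortest routes start by entering $S_0$. A route that then leaves both $S_0$ and some $S_i$ with $i\ge1$ has weight more than $27n$. Hence trips from the batch use no edge leaving such an $S_i$.

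Consequently, for $t\notin S_i\cup\{s_i\}$,

$$D_{s_it}=\sum_{e\text{ from }S_i\text{ to }t}(w^+_e-w^-_e).$$

Two more probes, with $S_1,\dots,S_j$ shifted cyclically, recover $D_{s_it}$ for $t\in S_i$. Taken over all batches, these formulas give a linear left inverse for the routing matrices of at most $4(n/j+2)$ positive toll vectors. Hence $Q(G)=O(n/p)$. ∎
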